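\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\Q}{\mathbb{Q}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}_n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Chi-squared Limit of the Sieve Quasi-likelihood Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sieve methods provide a common framework for regression with splines, series and neural networks. Shen, Jiang, Sakhanenko and Lu proposed a sieve quasi-likelihood ratio test for a smooth functional of the regression function, and their main theorem gives it a $\chi_1^2$ limit. We give a short proof of this theorem, in which one quadratic expansion is applied three times. The null estimator needs no analysis of its own, because the upper bound on the statistic makes it a near-minimizer over the whole sieve. We make explicit two conditions that the original proof uses without listing them, and show that the theorem is false without the first. We also show that the proposed application to significance tests for neural networks is not covered by the theorem, and that the statistic can diverge there.
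\end{abstract}

\section{Introduction}
Flexible regression models such as neural networks are increasingly used to test hypotheses as well as to predict. Their parameters are often unidentifiable, so it is natural to treat the fitted function as a sieve estimator and to express the hypothesis through a functional. Likelihood ratio statistics are convenient for this purpose, since they do not require the Riesz representer of the functional to be estimated.

The known proofs of chi-squared limits in this setting compare the restricted and unrestricted estimators after perturbing each of them. \citet{MV97,MV00} developed this comparison, and the quadratic expansion behind it, for semiparametric likelihoods. \citet{S97} obtained asymptotic normality for sieve estimators by perturbing along the Riesz representer, and \citet{SS05} treated the sieve likelihood ratio. \citet{CP15} studied quasi-likelihood ratios for conditional moment models with linear sieves. Their theorem takes a local quadratic approximation and the localization of the restricted estimator as hypotheses. \citet{CLW23} allowed nonlinear sieves, using a separate projection onto the restricted sieve.

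For least squares regression, \citet{SJSL}, hereafter SJSL, derived the limit from entropy and approximation conditions (their Theorem 2). Their proof passes through Lemmas 10--14 and 22, Propositions 18--20 on multiplier processes, and the construction of a twice-projected estimator. In this paper we keep the classical comparison and simplify the argument in three ways. First, a single truncated Newton step proves asymptotic linearity, with no multiplier process. Second, a single projected step reaches the null sieve and bounds the statistic from above. Third, this bound shows that the null estimator is within $O_p(n^{-1})$ of the \emph{unrestricted} minimum. Its rate of convergence then follows without any approximation theory for the null sieve, and the lower bound takes one line. The empirical process estimates we need are proved from three textbook inequalities.

The printed hypotheses of SJSL omit two things that their proof uses, which we list as (A1) and (A2). The first is a continuity property, without which the theorem is false. The second is a regularity property of the rate of convergence. It holds automatically for convex sieves and for all rates $n^{-a}(\log n)^b$ with $a>1/4$. We do not know whether it can be dropped in general, and without it we prove only the upper bound.

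Section 2 states the conditions and the results. Section 3 examines the application to neural networks, and Section 4 discusses the scope of the argument. The two theorems are proved in the supplementary materials.

\section{Sieve Quasi-Likelihood Ratio Test}
We observe
$$
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n,
$$
where the $X_i$ are i.i.d.\ with law $P$ on $\mathcal X=[-1,1]^d$ and $f_0\in\F\subset C(\mathcal X)$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2>0$. For some $p\geq2$ they satisfy $\norm{\epsilon}_{p,1}=\int_0^\infty\mathbb P(|\epsilon|>t)^{1/p}\,dt<\infty$. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L_2(P)$, and add a subscript $n$ for their empirical versions. In particular $\ip{\epsilon}{h}_n=n^{-1}\sum_i\epsilon_ih(X_i)$.

The hypothesis to be tested is $H_0:\phi(f_0)=0$, for a functional $\phi:\F\to\mathbb R$. Let $\F_n\subset\F$ be a sieve, with an approximation map $\pi_n$ taking values in $\F_n$, and let $\F_n^0=\{f\in\F_n:\phi(f)=0\}$. With $\Q(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$, the estimators $\hat f_n\in\F_n$ and $\hat f_n^0\in\F_n^0$ satisfy
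\begin{equation}\label{eq:est}
\Q(\hat f_n)\leq\inf_{\F_n}\Q+o_p(n^{-1}),\qquad
\Q(\hat f_n^0)\leq\inf_{\F_n^0}\Q+o_p(n^{-1}).
\end{equation}
The derivative of $\phi$ at $f_0$ has a Riesz representer $v^*\neq0$ in $L_2(P)$. For some $\omega>0$ and all $f\in\F_n$ near $f_0$,
\begin{equation}\label{eq:smooth}
|\phi(f)-\phi(f_0)-\ip{f-f_0}{v^*}|\leq u_n\norm{f-f_0}^\omega .
\end{equation}
The rate of convergence of $\hat f_n$ is denoted by $\rho_n$, so that $\norm{\hat f_n-f_0}=O_p(\rho_n)$. Finally, put
$$
\B(r)=\{f\in\F_n:\norm{f-f_0}\leq r\},\qquad u^*=v^*/\norm{v^*}^2,\qquad f[t]=\pi_n(f+tu^*).
$$
The conditions of SJSL are the following.
\begin{itemize}
\item[(C1)] (\textbf{Sieve Space}) The classes $\F_n$ are uniformly bounded. For a continuous non-increasing function $H$ with $\int_0^1H^{1/2}(u)\,du<\infty$, the covering numbers satisfy $\log N(u,\F_n,\norm{\cdot}_n)\leq H(u)$ for all $u>0$, almost surely.

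\item[(C2)] (\textbf{Rate of Convergence}) We have $n^{-1/2+1/(2p)}\lesssim\rho_n=o(n^{-1/4})$, $2H(\rho_n)\leq n\rho_n^2$ and $H(\rho_n)\to\infty$.

\item[(C3)] (\textbf{Approximation Error}) For each fixed $M$ and each possibly data-dependent sequence $\delta_n=O_p(n^{-1/2})$, the errors $e_f=f[\delta_n]-f-\delta_nu^*$ satisfy
$$
\sup_{f\in\B(M\rho_n)}\norm{e_f}_\infty=o_p(\rho_n^{-1}n^{-1}),\qquad
\sup_{f\in\B(M\rho_n)}|\ip{\epsilon}{e_f}_n|=o_p(n^{-1}).
$$
\end{itemize}
To state the two conditions that they use implicitly, let $J(r)=\int_0^r(1+H(u))^{1/2}\,du$. This function is increasing and concave, and $J(r)\to0$ as $r\to0$.
\begin{itemize}
\item[(A1)] (\textbf{Intermediate Value}) For each fixed $M$, all large $n$ and all $f\in\B(M\rho_n)$, the map $t\mapsto\phi(f[t])$ on $|t|\leq Mn^{-1/2}$ has a zero between any two points at which it has opposite signs.

\item[(A2)] (\textbf{Regularity of the Rate}) At least one of the following holds.
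\begin{enumerate}[(a)]
\item $J(\rho_n)\lesssim\sqrt n\rho_n^2$, and $k^{1-1/p}\rho_k^2\lesssim n^{1-1/p}\rho_n^2$ for all $k\leq n$.
\item Every random sequence $f_n\in\F_n$ with $\Q(f_n)\leq\inf_{\F_n}\Q+O_p(n^{-1})$ satisfies $\norm{f_n-f_0}=O_p(\rho_n)$.
\end{enumerate}
\end{itemize}

\begin{remark}\label{rem:cond}
\begin{enumerate}[(i)]
\item SJSL have $\delta_n^2$ in place of $n^{-1}$ in (\ref{eq:est}) and (C3), which implies the bounds used here. They print (C3) with $M=1$ and without the absolute value. Their proof applies it with both signs, with data-dependent steps, and at estimators known only to be within $O_p(\rho_n)$ of $f_0$. We have written these quantifiers out. We do not need $\F_n$ to be countable, since subsets of $C(\mathcal X)$ are separable and stochastic orders can be read in outer probability.

\item Condition (A1) follows from continuity of $\phi$ along the projected path. SJSL appeal to this continuity just before their Lemma 14.

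\item Both parts of (A2)(a) are used in Lemma 11 of SJSL. The first is inferred there from (C2), although (C2) does not bound $H$ at the intermediate point they use. The second is a weak form of the monotonicity required by their Proposition 20(ii). We prove in Lemma \ref{lem:rate} that (a) implies (b). We allow (b) as an alternative because standard rate theorems deliver it directly.

\item If $\rho_n\asymp n^{-a}(\log n)^b$ with $a>1/4$, then (C2) implies (A2)(a). Indeed,
$$
J(\rho_n)\leq\sum_{j\geq0}\rho_{2^jn}\big(1+H(\rho_{2^{j+1}n})\big)^{1/2}
\lesssim\sum_{j\geq0}(2^jn)^{1/2}\rho_{2^jn}^2\lesssim\sqrt n\rho_n^2 .
$$
Also, $n^{1-1/p-2a}(\log n)^{2b}$ is bounded away from zero by (C2), so it is eventually non-decreasing. Convex sieves are treated in Remark \ref{rem:convex}.
\end{enumerate}
\end{remark}

The first result is the asymptotic linearity statement of SJSL (their Theorem 1).

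\begin{theorem}\label{thm:lin}
Under (C1)--(C3), $\ip{\hat f_n-f_0}{v^*}_n=\ip{\epsilon}{v^*}_n+o_p(n^{-1/2})$.
\end{theorem}

The second is their main theorem.

\begin{theorem}\label{thm:main}
Assume $H_0$, (C1)--(C3), (A1) and (A2). If $u_n\rho_n^\omega=o(n^{-1/2})$ and $\norm{v^*}_\infty<\infty$, then
\begin{equation}\label{eq:main}
\Q(\hat f_n^0)-\Q(\hat f_n)=\frac{\ip{\epsilon}{v^*}_n^2}{\norm{v^*}^2}+o_p(n^{-1}),
\end{equation}
and consequently
$$
\frac{n}{\sigma^2}\big[\Q(\hat f_n^0)-\Q(\hat f_n)\big]\xrightarrow{d}\chi_1^2 .
$$
Without (A2), relation (\ref{eq:main}) still holds with $\leq$ in place of $=$.
\end{theorem}

Slutsky's theorem then covers the case of unknown variance.

\begin{corollary}
The limit in Theorem \ref{thm:main} is unchanged if $\sigma^2$ is replaced by a consistent estimator.
\end{corollary}

Conditions (C1)--(C3) describe the sieve only up to a small error, whereas $\F_n^0$ is defined by an exact equation. Some condition like (A1) is therefore unavoidable.

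\begin{prop}\label{prop:A1}
Theorem \ref{thm:main} is false without (A1), even for a countable sieve that is uniformly dense in $\F$.
\end{prop}

\begin{proof}
Let $P$ be uniform on $[-1,1]$, let the errors be standard normal, and let $f_0=0$. Take $\F=\{a+bx:|a|,|b|\leq1\}$ and $\phi(a+bx)=a$, so that $v^*=1$ and $u_n=0$. Put
$$
\F_n=\{0\}\cup\{a+bx\in\F: a,b\text{ rational},\ a\neq0\}.
$$
Conditions (C1), (C2) and (A2) hold with $H(u)=2\log(1+8/u)$, $p=3$ and $\rho_n=Cn^{-1/3}$ for a large constant $C$. Since $\F_n$ is uniformly dense in $\F$, the errors in (C3) can be made as small as desired. However, $\F_n^0=\{0\}$ and $\inf_{\F_n}\Q=\inf_\F\Q$. Up to $o_p(1)$, the statistic is thus the likelihood ratio statistic for $a=b=0$ in a Gaussian linear model, and its limit is $\chi_2^2$.
\end{proof}

\section{The Application to Neural Networks}
Let $s(z)=(1+e^{-z})^{-1}$, fix $V>4$ and $\Gamma>0$, and let $r_n\to\infty$. SJSL consider the sieve
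$$
\F_n=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_js(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\leq V,\ \max_j\big(\norm{\gamma_j}_{\ell_1}+|\gamma_{0,j}|\big)\leq\Gamma\Big\},
$$
and test the first $k$ inputs with $\phi(f)=\sum_{i\leq k}\norm{\partial_if}^2$. Their Theorem 9 asserts a $\chi_1^2$ limit in this case. Under $H_0$, however, the derivative $h\mapsto2\sum_{i\leq k}\ip{\partial_if_0}{\partial_ih}$ vanishes. Hence $v^*=0$, the direction $u^*$ is undefined, and the general theorem does not apply.

This degeneracy is the reason that \citet{HG20} use a second-order delta method. Diverging likelihood ratios for redundant networks are known from \citet{F03}, and divergence also occurs here.

\begin{prop}\label{prop:NN}
Let $k=d$ and $f_0=0$, let the errors be standard normal, and let $P$ have a density that is positive in the interior of $\mathcal X$. Then $n[\Q(\hat f_n^0)-\Q(\hat f_n)]\to\infty$ in probability.
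\end{prop}

\begin{proof}
The null sieve contains only constants. Fix $m$ and $0<c_1<\cdots<c_m\leq\Gamma$. The functions $1,s(c_1x_1),\ldots,s(c_mx_1)$ are linearly independent in $L_2(P)$. To see this, extend a linear relation analytically to the complex plane, where the pole of $s(c_jz)$ at $\mathrm{i}\pi/c_j$ is not a pole of any earlier function.

The ordinary least squares coefficients on these $m+1$ functions are therefore $O_p(n^{-1/2})$, so the fit belongs to $\F_n$ with probability tending to one. The statistic is then at least $T_{n,m}-o_p(1)$, where $T_{n,m}$ is the reduction in the residual sum of squares from the constant fit to this fit. Since $T_{n,m}\xrightarrow{d}\chi_m^2$ and $m$ is arbitrary, the claim follows.
\end{proof}

\section{Discussion}
The proof of Theorem \ref{thm:main} rests on the fact that $\Q$ is an exact parabola in the direction $v^*$, and that (C3) makes the cost of returning to the sieve negligible. Entropy is needed only to compare empirical and population quantities and to localize near-minimizers.

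When the rate is known in the form (A2)(b), Lemma \ref{lem:rate} can be skipped and a finite error variance suffices. In that case only $k=n$ is needed in Lemma \ref{lem:aux}. The same proof then allows $H$ to depend on $n$, provided that $\int_0^{\rho_n}H_n^{1/2}(u)\,du\to0$.

Two questions remain open here. One is whether the lower bound in (\ref{eq:main}) holds for non-convex sieves when only the printed condition (C2) is imposed on the rate. Neither our argument nor that of SJSL settles this, although our upper bound shows that the asymptotic level of the test is then at most the nominal one. The other is how to calibrate the neural network test of Section 3. Proposition \ref{prop:NN} concerns the estimators defined by (\ref{eq:est}), and makes no claim about the subgradient iterates in the simulations of SJSL.

\begin{thebibliography}{99}
\bibitem[Chen et~al.(2023)]{CLW23} Chen, X., Liao, Y. and Wang, W. (2023). Inference on time series nonparametric conditional moment restrictions using general sieves. arXiv:2301.00092.

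\bibitem[Chen and Pouzo(2015)]{CP15} Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. \emph{Econometrica} 83, 1013--1079.

\bibitem[Fukumizu(2003)]{F03} Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Ann. Statist.} 31, 833--851.

\bibitem[Han and Wellner(2019)]{HW19} Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.

\bibitem[Horel and Giesecke(2020)]{HG20} Horel, E. and Giesecke, K. (2020). Significance tests for neural networks. \emph{J. Mach. Learn. Res.} 21(227), 1--29.

\bibitem[Murphy and van~der Vaart(1997)]{MV97} Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. \emph{Ann. Statist.} 25, 1471--1509.

\bibitem[Murphy and van~der Vaart(2000)]{MV00} Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.

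\bibitem[Shen(1997)]{S97} Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25, 2555--2591.

\bibitem[Shen et~al.(2022)]{SJSL} Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2022). A sieve quasi-likelihood ratio test for neural networks with applications to genetic association studies. arXiv:2212.08255.

\bibitem[Shen and Shi(2005)]{SS05} Shen, X. and Shi, J. (2005). Sieve likelihood ratio inference on general parameter space. \emph{Sci. China Ser. A} 48, 67--78.

\bibitem[van~der Vaart and Wellner(1996)]{VW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[van~der Vaart and Wellner(2011)]{VW11} van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.} 5, 192--203.
\end{thebibliography}

\newpage
\section*{Supplementary Materials}
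Dividing $\phi$ by $\norm{v^*}$ affects neither the estimators nor the conditions. We therefore assume $\norm{v^*}=1$ and write $v=v^*=u^*$. A random sequence $f_n\in\F_n$ is called \emph{local} if $\norm{f_n-f_0}=O_p(\rho_n)$. Put
$$
S_n=\ip{\epsilon}{v}_n,\qquad D_n(f)=S_n-\ip{f-f_0}{v}_n .
$$
By the central limit theorem, $\sqrt nS_n\xrightarrow{d}N(0,\sigma^2)$.

\subsection*{Proof of Theorem \ref{thm:lin}}

\begin{lemma}[Quadratic Expansion]\label{lem:quad}
Under (C1)--(C3), if $f_n$ is local and $\delta_n=O_p(n^{-1/2})$, then
$$
\Q(f_n[\delta_n])-\Q(f_n)=\delta_n^2-2\delta_nD_n(f_n)+o_p(n^{-1}).
$$
\end{lemma}

\begin{proof}
Write $f_n[\delta_n]=f_n+\delta_nv+e$. Expanding the square shows that the left side equals
$$
\delta_n^2\norm{v}_n^2-2\delta_nD_n(f_n)-2\ip{\epsilon}{e}_n+2\ip{f_n-f_0+\delta_nv}{e}_n+\norm{e}_n^2 .
$$
The law of large numbers gives $\norm{v}_n^2=1+o_p(1)$. Lemma \ref{lem:aux}(i) and $n^{-1/2}\lesssim\rho_n$ give $\norm{f_n-f_0+\delta_nv}_n=O_p(\rho_n)$. By (C3) and the Cauchy--Schwarz inequality, each of the last three terms is $o_p(n^{-1})$.
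\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $\delta_n$ be the point of $[-n^{-1/2},n^{-1/2}]$ nearest to $D_n(\hat f_n)$. Then $\delta_nD_n(\hat f_n)\geq\delta_n^2$, so (\ref{eq:est}) and Lemma \ref{lem:quad} give
$$
-o_p(n^{-1})\leq\Q(\hat f_n[\delta_n])-\Q(\hat f_n)\leq-\delta_n^2+o_p(n^{-1}).
$$
Thus $\delta_n=o_p(n^{-1/2})$. In particular the truncation is inactive with probability tending to one, and $D_n(\hat f_n)=o_p(n^{-1/2})$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{lemma}[Linearization]\label{lem:phi}
Assume $H_0$, (C1)--(C3), $u_n\rho_n^\omega=o(n^{-1/2})$ and $\norm{v}_\infty<\infty$. If $f_n$ is local and $\delta_n=O_p(n^{-1/2})$, then
$$
\phi(f_n[\delta_n])=\phi(f_n)+\delta_n+o_p(n^{-1/2}),\qquad
D_n(f_n)=S_n-\phi(f_n)+o_p(n^{-1/2}).
$$
\end{lemma}

\begin{proof}
By (\ref{eq:smooth}), every local sequence $g_n$ satisfies $\phi(g_n)=\ip{g_n-f_0}{v}+o_p(n^{-1/2})$. By (C3), $\norm{f_n[\delta_n]-f_n-\delta_nv}=o_p(n^{-1/2})$. Hence $f_n[\delta_n]$ is local too, and the first relation follows. The second follows because, by symmetrization and Lemma \ref{lem:aux}(ii), for each fixed $M$,
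$$
\E\sup_{f\in\B(M\rho_n)}\big|\ip{f-f_0}{v}_n-\ip{f-f_0}{v}\big|\lesssim n^{-1/2}\norm{v}_\infty J\big((M+1)\rho_n\big)=o(n^{-1/2}).
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Theorem \ref{thm:lin} and Lemma \ref{lem:phi} give, for every $\delta_n=O_p(n^{-1/2})$,
\begin{equation}\label{eq:path}
\phi(\hat f_n[\delta_n])=S_n+\delta_n+o_p(n^{-1/2}).
\end{equation}
With probability tending to one, the values at $\delta_n=-S_n\pm n^{-1/2}$ have opposite signs, and (A1) provides a point $t_n$ between these two with $\hat f_n[t_n]\in\F_n^0$. On the exceptional event put $t_n=-S_n$. Taking $\delta_n=t_n$ in (\ref{eq:path}) gives $t_n=-S_n+o_p(n^{-1/2})$. Since $D_n(\hat f_n)=o_p(n^{-1/2})$, it follows from (\ref{eq:est}) and Lemma \ref{lem:quad} that
\begin{equation}\label{eq:upper}
\Q(\hat f_n^0)\leq\Q(\hat f_n[t_n])+o_p(n^{-1})=\Q(\hat f_n)+S_n^2+o_p(n^{-1}).
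\end{equation}
Condition (A2) has not been used so far.

\emph{Lower bound.} By (\ref{eq:upper}), $\Q(\hat f_n^0)\leq\inf_{\F_n}\Q+O_p(n^{-1})$. Hence $\hat f_n^0$ is local, by (A2) and Lemma \ref{lem:rate}. As $\phi(\hat f_n^0)=0$, Lemma \ref{lem:phi} gives $D_n(\hat f_n^0)=S_n+o_p(n^{-1/2})$. Now (\ref{eq:est}) and Lemma \ref{lem:quad} give
$$
\Q(\hat f_n)\leq\Q(\hat f_n^0[S_n])+o_p(n^{-1})=\Q(\hat f_n^0)-S_n^2+o_p(n^{-1}).
$$
The two bounds prove (\ref{eq:main}), and $nS_n^2/\sigma^2\xrightarrow{d}\chi_1^2$.
\end{proof}

\subsection*{Rate of Convergence of Near-Minimizers}
Let $\Hn(r)=\{0\}\cup\{f-f_0:f\in\B(r)\}$, and let $\xi_1,\xi_2,\ldots$ be independent Rademacher signs, independent of the data. The next proof combines the usual peeling argument with the level-set decomposition that underlies multiplier inequalities (\citealp[Section 2.9]{VW96}; \citealp{HW19}).

\begin{lemma}\label{lem:rate}
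Under (C1) and (C2), condition (A2)(a) implies (A2)(b).
\end{lemma}

\begin{proof}
Fix $r\geq\rho_n$, take suprema over $h\in\Hn(r)$, and put $R_k=\E\sup|\sum_{i\leq k}\xi_ih(X_i)|$. For $1\leq k\leq n$, Lemma \ref{lem:aux}(ii), the concavity of $J$ and (A2)(a) give
$$
R_k\lesssim\sqrt k\,(1+r/\rho_k)J(\rho_k)\lesssim k\rho_k^2+k\rho_kr\lesssim(k/n)^{1/p}\,n\rho_nr .
$$
Let $K_t$ be the number of $i\leq n$ with $|\epsilon_i|>t$. Symmetrize, write $|\epsilon_i|=\int_0^\infty 1\{|\epsilon_i|>t\}\,dt$, and condition on the errors. Jensen's inequality then gives
$$
\E\sup|\ip{\epsilon}{h}_n|\leq\frac2n\int_0^\infty\E R_{K_t}\,dt
\lesssim\rho_nr\int_0^\infty\E\big[(K_t/n)^{1/p}\big]dt\leq\rho_nr\norm{\epsilon}_{p,1}.
$$
Define $W(h)=\Q(f_0+h)-\Q(f_0)-\norm{h}^2=\norm{h}_n^2-\norm{h}^2-2\ip{\epsilon}{h}_n$. Together with Lemma \ref{lem:aux}(i), the last display yields
\begin{equation}\label{eq:W}
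\E\sup_{h\in\Hn(r)}|W(h)|\lesssim\rho_nr,\qquad r\geq\rho_n .
\end{equation}

Let $f_n$ be a near-minimizer as in (A2)(b). Since $\hat f_n$ is local and $n^{-1}\lesssim\rho_n^2$, (\ref{eq:W}) gives
$$
\Q(f_n)-\Q(f_0)\leq\Q(\hat f_n)-\Q(f_0)+O_p(n^{-1})=O_p(\rho_n^2).
$$
Next apply Markov's inequality and (\ref{eq:W}) on each shell $2^jM\rho_n<\norm{h}\leq2^{j+1}M\rho_n$, where $M\geq1$ and $j\geq0$. Outside an event of probability $\lesssim\sum_j2^{-j}/M$, every $h\in\F_n-f_0$ with $\norm{h}>M\rho_n$ satisfies $|W(h)|\leq\norm{h}^2/2$. Outside that event,
$$
\norm{f_n-f_0}^2\leq\max\big\{M^2\rho_n^2,\ 2[\Q(f_n)-\Q(f_0)]\big\}.
$$
As $M$ is arbitrary, $f_n$ is local.
\end{proof}

\begin{remark}\label{rem:convex}
If $\F_n$ is convex, (A2)(b) follows from (C1) and (C2) alone. For a near-minimizer $f_n$,
$$
\tfrac14\norm{f_n-\hat f_n}_n^2=\tfrac12\Q(f_n)+\tfrac12\Q(\hat f_n)-\Q\big(\tfrac12(f_n+\hat f_n)\big)\leq O_p(n^{-1}),
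$$
so $\norm{f_n-f_0}_n=O_p(\rho_n)$ by Lemma \ref{lem:aux}(i). The same shell argument, with $\norm{h}_n^2-\norm{h}^2$ in place of $W(h)$, shows that $f_n$ is local.
\end{remark}

\subsection*{Auxiliary Results}
We use three standard inequalities \citep[Lemmas 2.3.1, 2.2.2, 2.2.7 and Corollary 2.2.8]{VW96}.
\begin{itemize}
\item \emph{Symmetrization.} For i.i.d.\ $Z_i$ and a class of integrable functions $g$,
$$
\E\sup_g\Big|\sum_i\big(g(Z_i)-\E g(Z_i)\big)\Big|\leq2\,\E\sup_g\Big|\sum_i\xi_ig(Z_i)\Big|.
$$
\item \emph{Finite maxima.} For finite $T\subset\mathbb R^k$, $\E\max_{t\in T}|\sum_i\xi_it_i|\lesssim\sqrt{\log(1+|T|)}\,\max_{t\in T}\norm{t}_{\ell_2}$.
\item \emph{Dudley's bound.} If $0\in T\subset\mathbb R^k$ and $T$ has Euclidean packing numbers $D(u,T)$, then
$$
\E\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|\lesssim\int_0^{\operatorname{diam}T}\sqrt{\log D(u,T)}\,du.
$$
\end{itemize}
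Write $\norm{\cdot}_k$ for the empirical norm of $X_1,\ldots,X_k$. In the next proof we solve a quadratic inequality for the empirical radius, a familiar device \citep[see, e.g.,][]{VW11}.

\begin{lemma}\label{lem:aux}
Assume (C1) and (C2). Uniformly in $1\leq k\leq n$, $r>0$ and measurable $w$ with $|w|\leq1$,
\begin{enumerate}[(i)]
\item $\displaystyle\E\sup_{h\in\Hn(r)}\big|\norm{h}_k^2-\norm{h}^2\big|\lesssim\rho_k(r+\rho_k)$,
\item $\displaystyle\E\sup_{h\in\Hn(r)}\Big|\sum_{i\leq k}\xi_iw(X_i)h(X_i)\Big|\lesssim\sqrt k\,J(r+\rho_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first transfer (C1) to $\norm{\cdot}_k$. Almost surely all $X_i$ lie in the support of $P$. Suppose that $N$ members of $\F_n$ are pairwise more than $3u$ apart in $\norm{\cdot}_k$. Form an $n$-point design by repeating each of $X_1,\ldots,X_k$ at least $\lfloor n/k\rfloor\geq n/(2k)$ times. The $N$ functions are more than $2u$ apart in the empirical norm of this design. By continuity the same holds for all nearby designs, and these have positive $P^n$-probability. So (C1) gives $N\leq e^{H(u)}$. Allowing for the zero function, the $3u$-packing number of $\Hn(r)$ in $\norm{\cdot}_k$ has logarithm at most $1+H(u)$.

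(i) Let $A$ be the left side, which is finite by uniform boundedness, and let $\Delta=\sup_{h\in\Hn(r)}\norm{h}_k$. Then $\E\Delta\leq(r^2+A)^{1/2}$. Given the covariates, choose a maximal $3\rho_k$-separated set $G\subset\Hn(r)$. By (C2), $\log(1+|G|)\lesssim1+H(\rho_k)\lesssim k\rho_k^2$. Replacing $h$ by its nearest point $g\in G$ changes $k^{-1}\sum_{i\leq k}\xi_ih(X_i)^2$ by at most $\norm{h-g}_k\norm{h+g}_k\leq6\rho_k\Delta$. Also $\norm{g^2}_k\lesssim\Delta$, by uniform boundedness. Symmetrization and the bound for finite maxima give
$$
A\lesssim\rho_k\,\E\Delta\leq\rho_k(r^2+A)^{1/2}.
$$
Hence $A\lesssim\rho_k(r+\rho_k)$, and also $\E\Delta\lesssim r+\rho_k$.

(ii) Multiplication by $w$ does not increase distances in $\norm{\cdot}_k$. Given the covariates, Dudley's bound shows that the conditional expectation is $\lesssim\sqrt k\,J(\Delta)$. By concavity, $\E J(\Delta)\leq J(\E\Delta)\lesssim J(r+\rho_k)$.
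\end{proof}

\end{document}
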